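\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\title{A Threshold Theorem for Exact QUBO Relaxations on Planar Annealers with Analog Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact QUBO relaxation of a constrained problem, such as the sparsest $k$-subgraph problem, need not remain exact on an annealer. The hardware graph is two-dimensional, and every coefficient is set with an error. We prove that exactness can be restored at a fixed error level. There is an absolute constant $\sigma_0>0$ such that every QUBO problem with polynomially bounded integer coefficients has a randomized encoding on polynomially many qubits of the square lattice whose perturbed ground states all decode to optimal solutions, with high probability. The errors may be independent with root mean square $\sigma_0$, or they may be any unknown miscalibration bounded by $\sigma_0/5$. In the plane, the usual protection by ferromagnetic repetition meets the Imry--Ma obstruction. We avoid it by storing the logical bits in secret-shared form, which makes their energies insensitive to most of the disorder.
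\end{abstract}

{\small\noindent\textbf{Math. Subj. Class. (2020):} 90C27, 81P68, 82B44}

\section{Introduction}

\subsection{Motivation and related work}

The sparsest $k$-subgraph problem (SkS) asks for $k$ vertices of a graph that induce as few edges as possible. Bihani, Ku\v{z}el, Povh and Pucher~\cite{BKPP} found penalty parameters for which its QUBO relaxations are exact. Their experiments also show how much is lost on a real device. With simulated annealing, their best algorithm solved 269 of 270 random instances. With a quantum annealer, the best one solved 28. They point to two obstacles: after rescaling, the objective is small compared with the precision of the device, and a dense penalty must be embedded into a sparse chip. Later work reduces the penalty~\cite{KKP} or makes it sparse~\cite{SNH}. The underlying question is whether \emph{any} formulation stays exact, as the instances grow, on a two-dimensional chip of fixed precision.

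Albash, Martin-Mayor and Hen~\cite{AMH} gave analytical and numerical evidence that, without error correction, the success probability at a fixed error level decays exponentially; see also~\cite{PMHL}. The standard remedy is to replace each variable by $N$ ferromagnetically coupled copies~\cite{PAL,YBL}. Young, Blume-Kohout and Lidar~\cite{YBL} showed that this reduces the relative error by a factor $\sqrt N$, provided that the copies stay aligned and that the hardware can repeat each logical coupling $N$ times. They named a fault-tolerance theorem as the main open challenge. The decoding results for parity encodings~\cite{PP,Byun} concern random bit flips of the output, which is a different kind of error.

In the plane, the gain from repetition disappears. A ferromagnetic square of side $w$ can be cut at a cost of order $w$, while field errors of size $\sigma$ on its $w^2$ qubits add up to order $\sigma w$. The ratio does not improve with $w$. This is the marginal case of the argument of Imry and Ma~\cite{IM}. In fact, arbitrarily weak random fields destroy the order of the planar ferromagnet~\cite{AW}, and the influence of the boundary on its ground state decays exponentially~\cite{DX}. Boundary conditions also lose their influence on spatial averages in general two-dimensional systems, even without translation invariance~\cite{DHP}. To our knowledge, no error threshold has been proved for a two-dimensional hardware graph.

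\subsection{Our contribution and outline}

We prove that such a threshold exists.
\begin{itemize}
\item Section~\ref{sec:model} states the result. Below a constant error level, the square lattice with coefficients from a fixed finite set represents every integer QUBO problem exactly, with polynomial overhead. The errors may be biased, may depend on the programmed value, and affect couplers that are set to zero. In particular, SkS has an exact formulation on such a device.
\item Section~\ref{sec:layout} constructs a planar layout of area $O(w^2)$ that enforces a parity constraint with strength $w$. No small set of cells in its bulk reveals the logical values.
\item Section~\ref{sec:tiles} turns this secrecy into an energy estimate: the energy difference between two logical states has variance much smaller than the area. Each recursive use of the layout then halves the effective error.
\item Section~\ref{sec:proof} completes the proof and discusses the D-Wave graphs and the limits of the result.
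\end{itemize}

Several tools are borrowed. Recursive self-simulation underlies the threshold theorems of G\'acs~\cite{Gacs} and of Aharonov and Ben-Or~\cite{AB}. Our code is the coset code of Ozarow and Wyner~\cite{OW}, used in the manner of private circuits~\cite{ISW}. Random spin reversals are common practice on annealers, and our further randomization is a form of twirling~\cite{WE}. Chatterjee~\cite{Cha} used gauge symmetry to show that low-order terms vanish in an orthogonal expansion of a spin-glass ground state. What is new here is the use of secret sharing to beat the Imry--Ma scaling, and a renormalization of ground-state energies under which this gain can be iterated.

\subsection{Terminology and notation}

Bits are elements of $\F$. Adding a bit to a vector means adding it to every coordinate. We write $[\,\cdot\,]$ for an indicator and $\|Q\|=\sum_{i,j}|Q_{ij}|$. Constants in $O(\cdot)$ are absolute.

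For a function on a finite set, $\osc f=\max f-\min f$. For any nonempty subset $X$, the number $\min_X f-\min_X g$ lies between $\min(f-g)$ and $\max(f-g)$. Thus partial minimization does not increase the oscillation of a difference.

We use the Efron--Stein decomposition~\cite{ES} in the following form. A square-integrable function $F$ of independent variables $(\omega_i)$ is an orthogonal sum $\sum_S F_S$, where $F_S$ is a linear combination of the functions $\E[F\mid\omega_{S'}]$ with $S'\subseteq S$. If $F^{(i)}$ is obtained by resampling $\omega_i$, then
\begin{equation}\label{eq:ES}
\sum_{S\ni i}\E F_S^2=\tfrac12\E(F-F^{(i)})^2 .
\end{equation}

\section{QUBO problems on an imprecise planar annealer}\label{sec:model}

The hardware graph is the square lattice $\mathbb Z^2$. A \emph{program} selects a finite set of active qubits, and the other qubits are switched off. A \emph{term} $\alpha$ is an active qubit or a pair of adjacent active qubits. The program gives every term a coefficient $a_\alpha\in[-1,1]$, possibly zero. The device implements
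\begin{equation}\label{eq:ising}\tag{Ising}
\sum_\alpha\bigl(a_\alpha+\delta_\alpha(a_\alpha)\bigr)\,(-1)^{\sum_{i\in\alpha}z_i},\qquad z_i\in\F .
\end{equation}
An \emph{error model of strength $\sigma$} is a family of independent random functions $\delta_\alpha$ with $\E\,\delta_\alpha(a)^2\le\sigma^2$ for all $\alpha$ and $a$. They are independent of the random choices made in writing the program, and their laws are unknown to us. This includes the Gaussian errors of~\cite{AMH}, as well as fixed offsets, gain errors and rounding.

\begin{thm}\label{thm:main}
There are a constant $\sigma_0\in(0,1)$, a finite set $\mathcal A\subset[-1,1]$ and a randomized algorithm with the following properties. The input is a symmetric integer matrix $Q$ of order $n$ and a number $\zeta\in(0,1)$.
\begin{itemize}
\item[(i)] In time polynomial in $n$, $\|Q\|$ and $1/\zeta$, the algorithm produces a program with coefficients in $\mathcal A$, inside a square of polynomial side, together with a polynomial-time decoding map.
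\item[(ii)] For every error model of strength $\sigma_0$, with probability at least $1-\zeta$, every minimizer of~\eqref{eq:ising} is decoded to a minimizer of $x^TQx$ over $\{0,1\}^n$.
\end{itemize}
\end{thm}

We record two consequences before turning to the proof.

\begin{cor}
For every graph on $n$ vertices and every $1\le k\le n$, one can construct in randomized polynomial time a program on $n^{O(1)}$ qubits with the following property. Under any error model of strength $\sigma_0$, with probability at least $1-1/n$, all its ground states decode to sparsest $k$-subgraphs.
\end{cor}

\begin{proof}
Let $A_G$ be the adjacency matrix and $|x|=\sum_i x_i$. It is proved in~\cite[Section 3.3]{BKPP} that every minimizer of
\[
x^TA_Gx+(k-1)(k-|x|)+k(|x|-k)^2
\]
is a sparsest $k$-subgraph. Up to a constant, this is $x^TQx$ for an integer matrix with $\|Q\|=O(n^3)$, so Theorem~\ref{thm:main} applies.
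\end{proof}

For bounded errors we need neither independence nor the ability to switch qubits off.

\begin{cor}
Theorem~\ref{thm:main} also holds if all qubits of the square must be active and the functions $\delta_\alpha$ have an arbitrary joint law with $|\delta_\alpha|\le\sigma_0/5$.
\end{cor}

\begin{proof}
Condition on the errors, so that they are deterministic. Give each unused qubit the field $-1$ and set its couplers to zero. Since $\sigma_0<1$, it has $z_i=0$ in every ground state. Its coupler errors then act as field errors on its neighbours, and every resulting error is at most $\sigma_0$.
\end{proof}

\section{Planar layouts of parity constraints}\label{sec:layout}

\subsection{Layouts and blocks}

We divide the plane into square \emph{cells}. A \emph{type} consists of a nonempty set $D$ of \emph{active sides} of a cell and a nonempty affine subspace $C\subseteq\F^D$. We denote the type by $C$ and put $C^0=C+C$. There are finitely many types. We use equality of all active sides, parity of three sides, negation, a constant on one side, and the crossing, in which opposite sides are equal.

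A \emph{layout} is a finite set of cells with types, in which a side shared by two of the cells is active in both or in neither. A shared active side is a \emph{link}, and any other active side is \emph{free}. A \emph{configuration} chooses $s_e\in C_e$ for each cell $e$. It \emph{cuts} a link $l$ between $e$ and $f$ if $s_{e,l}\ne s_{f,l}$. A \emph{flip} chooses $g_e\in C_e^0$ for each cell so that the two values on every link agree.

A \emph{block} is a $K\times K$ square of equality cells, with $K$ odd and all internal sides active. The active sides on its boundary are its \emph{terminals}. Its \emph{value} in a configuration is the majority value of its cells.

\begin{lem}\label{lem:block}
If fewer than $K/10$ internal links of a block are cut, then more than $9K/10$ rows and more than $9K/10$ columns are constant, and all of these have the value of the block.
\end{lem}

\begin{proof}
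Each cut link spoils one row or one column. Every constant row meets every constant column, so they all have the same value. Most cells have this value.
\end{proof}

In this situation we fix one constant row and one constant column. The \emph{spoke} of a terminal is the straight path of cells that runs from it into the block, up to the fixed line parallel to its side. Distinct spokes share no link. If a terminal does not carry the value of the block, then its spoke contains a cut link.

\subsection{A code that protects and hides a bit}

\begin{lem}\label{lem:code}
For every large even $m$ there is a linear map $\Gamma:\F\times\F^{m/2}\to\F^m$ such that:
\begin{itemize}
\item[(i)] every word $\Gamma(1,\rho)$ has at least $m/10$ nonzero coordinates;
\item[(ii)] for every set of at most $m/10$ coordinates, some word $\Gamma(1,\rho)$ vanishes on it.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\Gamma$ uniformly. There are at most $2^{0.47m}$ words of weight at most $m/10$, so (i) fails with probability at most $2^{m/2}2^{0.47m}2^{-m}$. Property (ii) holds if every set of at most $m/10$ rows of the matrix of $\Gamma(0,\cdot)$ is linearly independent. This fails with probability at most $2^{0.47m}2^{-m/2}$.
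\end{proof}

We also use the existence of cubic expanders~\cite{Bol}. For some absolute $\kappa>0$ and every large even order, there is a cubic graph in which every set $X$ of at most half the vertices has at least $\kappa|X|$ outgoing edges.

\subsection{The substitution layout}

Put $c_1=1+1/\kappa$ and fix an even integer $c_2\ge20c_1+10$. For a large integer $r$, to be fixed later, let
\[
m=c_2r,\qquad K=100m+1,\qquad q=r^3,\qquad w=qr .
\]
For each type $C$ we construct a layout $\Sigma_C$ in a square of cells, with $w$ free sides along each active side of $C$.

Fix an affine surjection $\varphi:\F^4\to C$. There are $4q$ \emph{hubs}, which are the vertices of a cubic expander. Hub $i$ consists of four blocks, with values $h_i\in\F^4$. Along each active side $d$ there are $q$ \emph{port blocks}, and each port block is assigned a hub of its own. We want the following \emph{equations} to hold:
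\begin{itemize}
\item $h_{i,c}=h_{i',c}$ for every edge $ii'$ of the expander and $c=1,\dots,4$;
\item $p=\varphi(h_i)_d$ for every port block on side $d$, where $p$ is its value and $i$ is its hub.
\end{itemize}
Each equation has the form $x+x'=b$. Here $x$ is the value of one block (the port block, if there is one), $x'$ is a sum of values from one hub, and $b$ is a constant. For each equation we add $m$ \emph{mask blocks}, with values $\rho,\rho'\in\F^{m/2}$, and impose the $m$ \emph{checks}
\begin{equation}\label{eq:checks}
\Gamma(x,\rho)+\Gamma(x',\rho')=\Gamma(b,0).
\end{equation}
If the equation fails, then at least $m/10$ of its checks fail, whatever the masks are.

A check is drawn as a \emph{strand}, which is a path of cells with a constant cell at each end. For every block in the check, the strand contains a parity cell that is joined by a branch to a terminal of that block. The $m$ strands of an equation run side by side and form a \emph{bundle}. The bundle collects its blocks in the order $x,\rho,\rho',x'$.

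To place these objects, group the cells into $K\times K$ \emph{patches}. A block fills a patch, and a bundle follows a path of patches. To collect a block, the bundle passes along one of its sides, and the branches reach their strands through crossing cells. Each block is collected at most four times, on different sides. A port block is collected on its inner side. Its outer side lies on the boundary of the square and carries $r$ free terminals. Thus every block has at most $4m$ terminals.

A hub and the ends of its at most 13 bundles fit into $O(1)$ patches. In a square of $O(q)\times O(q)$ patches, space the port blocks evenly along the sides and the hubs along the diagonal. Route each of the $O(q)$ bundles along $O(1)$ rows and columns reserved for it, so that bundles meet only by crossing at right angles. A detour makes each route at least $q\ge m$ steps long. After stretching the drawing by a constant factor, there is room for a mask block beside every step. We put $\rho$ at the first $m/2$ steps and $\rho'$ at the last $m/2$ steps.

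The side length $L$ of the square, measured in cells, is the same for all $C$. So are the positions and cell types of the port blocks on a given active side, and the free terminals on opposite sides match.

A cell is \emph{hidden} if it is used only by strands whose bundles have collected all of $\rho$ and none of $\rho'$. All other cells are \emph{exposed}. They lie in blocks or within $O(m)$ patches of an end of a bundle. Hence
\begin{equation}\label{eq:area}
L^2=O(q^2K^2)=O(w^2),\qquad \#\{\text{exposed cells}\}=O(qmK^2)=O(w^2/r^2).
\end{equation}

\begin{lem}\label{lem:layout}
The layout $\Sigma_C$ has the following properties.
\begin{itemize}
\item[(i)] Suppose that a configuration cuts fewer than $K/10$ internal links of each block and that its block values violate $\nu$ equations. Then there is a configuration that cuts at least $m\nu/10$ fewer links and differs from it on at most $c_1r\nu$ free sides.
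\item[(ii)] Let $g\in C^0$, and let $S$ be a set of at most $m/20$ hidden cells. There is a flip that vanishes on $S$ and equals $g_d$ on all port blocks of side $d$, for each $d$.
\end{itemize}
\end{lem}

\begin{proof}
To prove (i), let $h$ be the coordinatewise majority of the hub values. By expansion, at most $\nu/\kappa$ hubs differ from $h$. Hence at most $c_1\nu$ port blocks differ from the corresponding coordinate of $\varphi(h)$.

Give all hubs the value $h$, the port blocks the values prescribed by $\varphi(h)$, and all masks the value zero. This extends to a configuration without cut links. Now, in each port block, consider the cells lying outward of the fixed line parallel to its outer side. Give these cells their old values, complemented if the value of the block has changed. A link touching these cells is cut exactly when it was cut before, and no other link is cut. In the old configuration, each of the at least $m\nu/10$ violated checks had a cut link on its strand, its branches or their spokes. These links are distinct and do not touch the restored cells.

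For (ii), give all hubs one common preimage of $g$ under the linear part of $\varphi$, and give the port blocks the values $g_d$. Then $x=x'$ in every equation. The set $S$ meets at most $m/10$ strands. For each bundle choose $\rho=\rho'$ so that $\Gamma(x,\rho)$ vanishes on the strands met by $S$. This is possible by Lemma~\ref{lem:code} if $x=1$, and with $\rho=0$ if $x=0$. The homogeneous form of~\eqref{eq:checks} holds, so these values extend to a flip. On the hidden part of each bundle it equals $\Gamma(x,\rho)$.
\end{proof}

\section{Suppression of analog errors}\label{sec:tiles}

Throughout this section we fix an error model of sufficiently small strength $\sigma$.

\subsection{Tiles}

The algorithm draws an independent uniform \emph{gauge bit} $\gamma_i$ for each active qubit and writes its program in the variables $y_i=z_i+\gamma_i$. This changes only the signs of coefficients. From now on, states are expressed in these variables.

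For each type $C$, fix a quadratic function $P_C$ with nearest-neighbour interactions on an $L_0\times L_0$ square of qubits, where $L_0$ is an odd absolute constant. The middle qubits of the active sides are the \emph{contacts}. We require that, when the contacts have values $s$, the minimum of $P_C$ over the other qubits is $0$ for $s\in C$ and at least $1$ otherwise.

Such functions exist by a standard construction. Draw the equations of $C$ as a circuit of XOR gates and constants in a disc, and replace every crossing by three XOR gates. Express a gate by the integer polynomial $(y_1+y_2+y_3-2y_4)^2$, with a new variable $y_4$, and a constant by a linear term. The interaction graph is planar, with the contacts on the outer face. Embed it as a minor of the square, using strong ferromagnetic chains.

We arrange the squares in a grid, separated by gaps of width one. The only active qubits in the gaps are the \emph{interface qubits}, one between each pair of facing contacts. A \emph{tile of level $0$} draws $v$ uniformly from $C^0$ and is programmed, up to an additive constant, as
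\begin{equation}\label{eq:base}
u\Bigl(10\,P_C(y+v)+\sum_{l}[\,y_l\ne\xi_l\,]\Bigr).
\end{equation}
Here $v$ is added to the contacts only, and $y_l$ and $\xi_l$ are the contact and the interface qubit of the active side $l$. The absolute constant $u>0$ brings all coefficients into $[-1,1]$, and only finitely many coefficients occur. The field term of an interface qubit belongs to the tile to its left or below it.

A \emph{tile of level $j+1$} and type $C$ is the layout $\Sigma_C$ filled with tiles of level $j$. The interface of one of its sides is the union of the interfaces of the $w$ free sides along it. An active side of level $j$ therefore has $w^j$ interface qubits. We \emph{mark} one of them: at level $0$ the only one, and at level $j+1$ the marked qubit of the first free side.

For an active side $l$, let $\omega_l$ be the gauge bits of its interface. For a tile $e$, let $\omega_e$ collect the gauge bits of its other qubits, its vectors $v$, and the error functions of its terms. In any layout these variables are independent.

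For a tile $e$ of level $j$, let $E_e(\xi)$ be the minimum of its implemented terms given the interface values $\xi=(\xi_l)$, divided by $uw^j$. Let $\Lambda_{e,l}$ be $2/(uw^j)$ times the sum of the absolute implemented coefficients of those terms of $e$ that meet the interface $l$. A change of $\xi_l$ changes $E_e$ by at most $\Lambda_{e,l}$. The variable $\Lambda_{e,l}$ is an average of $w^j$ independent variables, each within $O(\sigma)$ of $1$ in $L^2$. Hence
\begin{equation}\label{eq:Lambda}
\E\,\max(\Lambda_{e,l}-3/2,\,0)^2=O(\sigma^2w^{-j}).
\end{equation}

\subsection{The quality of a level}

We will equip every tile with \emph{port functions} $A_{e,l}(b,\xi_l)$, where $b\in\F$. They measure the cost of showing $\xi_l$ on side $l$ when the logical value there is $b$. They are determined by $\omega_e$ and the variables $\omega_l$ of the sides of $e$, and they have two properties.
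\begin{itemize}
\item[(P1)] $0\le A_{e,l}\le\Lambda_{e,l}$, and $\min A_{e,l}(b,\cdot)=0$ for both $b$.
\item[(P2)] For each $g\in C^0$ there is a measure-preserving map $\theta_g$ of $\omega_e$, with $\theta_0$ the identity. Applying $\theta_g$ and adding $g_l$ to each $\omega_l$ turns $E_e(\xi)$ into $E_e(\xi+g)$, and $A_{e,l}(b,\xi_l)$ into $A_{e,l}(b+g_l,\xi_l+g_l)$.
\end{itemize}
For $s\in C$, put
\[
A_e(s,\xi)=\sum_lA_{e,l}(s_l,\xi_l),\qquad U_e(s)=\max_\xi\bigl(E_e(\xi)-A_e(s,\xi)\bigr).
\]
The tile is \emph{regular} if $E_e(\xi)=\min_{s\in C}(U_e(s)+A_e(s,\xi))$ for all $\xi$. Let $\Phi_e(s,\xi)=U_e(s)+A_e(s,\xi)$ for a regular tile, and $\Phi_e(s,\xi)=E_e(\xi)$ otherwise. In both cases $E_e=\min_s\Phi_e$, and the map in (P2) turns $\Phi_e(s,\xi)$ into $\Phi_e(s+g,\xi+g)$. The error of the tile is
\[
Y_e=[\,e\text{ is not regular}\,]+\osc(\Phi_e-A_e).
\]
By (P1), $\min E_e\le U_e\le\max E_e$. It follows that
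\begin{equation}\label{eq:crude}
Y_e\le1+2\sum_l\Lambda_{e,l}.
\end{equation}
Moreover, for any function $U$ on $C$,
\begin{equation}\label{eq:rep}
E_e=\min_{s\in C}\bigl(U(s)+A_e(s,\cdot)\bigr)\quad\Longrightarrow\quad e\text{ is regular and }Y_e\le\osc U .
\end{equation}
Indeed, in this case $\min U\le U_e\le U$, while $E_e\le U_e+A_e$ always holds.

To each position $l$ of a link we will attach a deterministic \emph{strength} $t_l$. It may depend on the error model, but not on the types of the two tiles $e,f$ that meet there. Put
\[
T_l(b,b')=\min_{\xi_l}\bigl(A_{e,l}(b,\xi_l)+A_{f,l}(b',\xi_l)\bigr),\qquad
Y_l=\osc\bigl(T_l-t_l[\,b\ne b'\,]\bigr).
\]
The link is \emph{readable} if, for both $b$, every minimizer in $T_l(b,b)$ gives the marked qubit the value $b$. A level has \emph{quality $(\varepsilon,\eta)$} if, for all positions and types,
\[
\E Y_e^2\le\varepsilon^2,\qquad \E Y_l^2\le\varepsilon^2,\qquad |t_l-1|\le\eta,\qquad \Pr(l\text{ is not readable})\le\eta .
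\]
Two cells or links are \emph{distant} if no cell of one equals or shares a side with a cell of the other. The quantities attached to pairwise distant objects are independent.

Given a layout of tiles, a configuration $\mathbf s$ and values $\xi$ on the free interfaces, let $H(\mathbf s,\xi)$ be the minimum of $\sum_e\Phi_e$ over the interfaces of the links.

\begin{lem}\label{lem:ideal}
For every layout,
\[
\osc\Bigl(H(\mathbf s,\xi)-\sum_{l\text{ cut}}t_l-\sum_{l\text{ free}}A_{e,l}(s_{e,l},\xi_l)\Bigr)\le\sum_eY_e+\sum_lY_l .
\]
\end{lem}

\begin{proof}
Replacing every $\Phi_e$ by $A_e$ changes $H$ by a function of oscillation at most $\sum_eY_e$. The minimization then separates over the links, and link $l$ contributes $T_l$. It remains to use the definition of $Y_l$.
\end{proof}

\begin{lem}\label{lem:zero}
Level $0$ has port functions satisfying (P1) and (P2), and it has quality $(O(\sigma),O(\sigma))$ with $t_l=1$.
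\end{lem}

\begin{proof}
Take the implemented terms of $e$ that contain $\xi_l$, set the contact to $b$, divide by $u$, and subtract the minimum over $\xi_l$. This defines $A_{e,l}$, and (P1) holds. Let $\theta_g$ add $g$ to $v$ and to the gauge bits of the contacts. If $g$ is also added to the gauge bits of the interfaces, then~\eqref{eq:base} is unchanged as a function of the physical variables $z$. The errors are therefore unchanged too. Only the relation between $y$ and $z$ changes, which gives (P2).

Let $\Delta_e=(2/u)\sum_\alpha|\delta_\alpha(a_\alpha)|$, summed over the terms of $e$. Then $\E\Delta_e^2=O(\sigma^2)$. If $\Delta_e<1$, the factor $10$ in~\eqref{eq:base} forces the contacts into $C$ for every $\xi$, and~\eqref{eq:rep} gives $Y_e\le\Delta_e$. Otherwise~\eqref{eq:crude} gives $Y_e\le9+2\Delta_e\le11\Delta_e$. Finally, $|A_{e,l}-[\,b\ne\xi_l\,]|\le\Delta_e$. Hence $Y_l\le2(\Delta_e+\Delta_f)$, and $l$ is readable if $\Delta_e+\Delta_f<1$.
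\end{proof}

\subsection{From one level to the next}

Assume that level $j$ has port functions and quality $(\varepsilon,\eta)$, with $\eta\le1/(2L^2)$. We mark quantities of level $j+1$ with a hat, and we write $O_r(\cdot)$ when a constant may depend on $r$.

For a port block $i$, let $B_i(b,\xi_i)$ be the minimum of the sum of $\Phi_e$ over the block, subject to the block having value $b$ and its $r$ outer interfaces being $\xi_i$. All its other interfaces are minimized over. Define
\[
\hat A_d(b,\xi_d)=\frac1w\sum_{i\text{ on side }d}\bigl(B_i(b,\xi_i)-\min B_i(b,\cdot)\bigr).
\]
A change of $\xi_l$ changes $\Phi_e$ by at most $\Lambda_{e,l}$, so (P1) holds. For (P2), take the flip from Lemma~\ref{lem:layout}(ii) with $S=\emptyset$, or the zero flip if $g=0$. Apply the corresponding maps to all tiles and links of $\Sigma_C$.

For $s\in C$, let $M(s,\xi)$ be the minimum of $H(\cdot,\xi)$ over those configurations of $\Sigma_C$ in which every port block on side $d$ has value $s_d$, for each $d$. Put $M(s)=\min_\xi M(s,\xi)$. The next lemma shows that the new tile is exactly regular unless two independent accidents occur or some $\Lambda_{e,l}$ is large.

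\begin{lem}\label{lem:screen}
Outside an event of probability $O_r(\varepsilon^4+\sigma^2w^{-j})$,
\[
\hat E(\xi)=\min_{s\in C}\bigl(M(s)/w+\hat A(s,\xi)\bigr)\qquad\text{for all }\xi .
\]
\end{lem}

\begin{proof}
The layout has at most $3L^2$ cells and links. Call one of them a \emph{defect} if its $Y$ exceeds $1/(3L^2)$. We discard the event that there are two distant defects or that some $\Lambda_{e,l}$ exceeds $2$. By independence, Markov's inequality and~\eqref{eq:Lambda}, its probability is as claimed.

Now there are $O(1)$ defects. Each has $Y\le17$, by~\eqref{eq:crude} and $0\le T_l\le2$. Hence there is an absolute constant $c_0$ such that at most $c_0$ tiles are irregular and, by Lemma~\ref{lem:ideal} and the bound on $\eta$,
\begin{equation}\label{eq:unit}
\osc\Bigl(H-\#\{\text{cut links}\}-\sum_{l\text{ free}}A_{e,l}\Bigr)\le c_0,\qquad 0\le A_{e,l}\le2 .
\end{equation}
The same holds for a single port block. We take $r>c_0$.

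\emph{Step 1: blocks have few cuts.} Consider a minimizer of $H(\cdot,\xi)$, or a minimizer in the definition of $M(s,\xi)$ or $B_i(b,\xi_i)$. Making a block constant, without changing its value, removes its internal cuts and costs at most $2$ per terminal. By~\eqref{eq:unit}, each block has at most $8m+c_0<K/10$ internal cuts.

\emph{Step 2: the equations hold.} Suppose that a minimizer of $H(\cdot,\xi)$ violates $\nu$ equations. Lemma~\ref{lem:layout}(i) and~\eqref{eq:unit} give
\[
m\nu/10\le2c_1r\nu+c_0 .
\]
By the choice of $c_2$, this implies $r\nu\le c_0$, so $\nu=0$. The port values therefore come from a single $s\in C$, and $w\hat E(\xi)=\min_{s\in C}M(s,\xi)$.

\emph{Step 3: the interior does not see $\xi$.} Fix $s$, $\xi$ and $\xi'$, and let $b_i$ be the value that $s$ prescribes for port block $i$. Take a minimizer for $M(s,\xi)$ and one for each $B_i(b_i,\xi_i')$, including all their interface values. By Step~1 and Lemma~\ref{lem:block}, more than $8K/10$ lines of block $i$ parallel to its outer side have the constant value $b_i$ in both minimizers. Choose such a line that consists of regular tiles.

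Exchange between the two minimizers all variables lying outward of this line, including the interfaces on its outward sides. On the line, each $\Phi_e$ is $U_e$ plus one term per side, and the cell values agree. Thus the exchange preserves the total energy. It also preserves the block values, since the common constant lines remain. Doing this for every $i$ gives
\[
M(s,\xi')+\sum_iB_i(b_i,\xi_i)\le M(s,\xi)+\sum_iB_i(b_i,\xi_i').
\]
Interchanging $\xi$ and $\xi'$ gives equality. So $M(s,\xi)-\sum_iB_i(b_i,\xi_i)$ does not depend on $\xi$, that is, $M(s,\xi)=M(s)+w\hat A(s,\xi)$. Together with Step~2, this proves the lemma.
\end{proof}

The Imry--Ma estimate for the variance of $M(s)-M(s')$ has the order of the area, $w^2\varepsilon^2$. Secret sharing gains a factor $r$.

\begin{lem}\label{lem:var}
For all $s,s'\in C$ we have $\E(M(s)-M(s'))^2=O(w^2\varepsilon^2/r)$.
\end{lem}

\begin{proof}
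Regard $F=M(s)-M(s')$ as a function of the independent coordinates $\omega_e$ and $\omega_l$ of $\Sigma_C$. It is square-integrable because the errors are. We first show that
\begin{equation}\label{eq:inf}
\E(F-F^{(i)})^2=O(\varepsilon^2)\qquad\text{for every coordinate }i .
\end{equation}
Resampling coordinate $i$ affects only a set $X$ of one or two tiles. In $\sum_e\Phi_e$, minimize first over the interfaces of all sides of these tiles. As in Lemma~\ref{lem:ideal}, replace $\Phi_e$ by $A_e$ on $X$ and its neighbours, and replace $T_l$ by $t_l[\,l\text{ is cut}\,]$ on the links of $X$. The free sides of $X$ contribute zero by (P1). The resulting function does not depend on coordinate $i$. The replacements change it by a function of oscillation at most $Z$, where $Z$ is a sum of $O(1)$ of the variables $Y$.

The partially minimized functions before and after resampling thus differ by a function of oscillation at most $Z+Z^{(i)}$. Both $M(s)$ and $M(s')$ are minima of the partially minimized function over fixed sets. Hence $|F-F^{(i)}|\le Z+Z^{(i)}$, which proves~\eqref{eq:inf}.

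Call a coordinate hidden if it belongs to a hidden cell or to a side of one. Let $S$ be a set of at most $m/20$ hidden coordinates. By Lemma~\ref{lem:layout}(ii) with $g=s+s'$, and by (P2), there is a coordinatewise measure-preserving map that fixes the coordinates in $S$ and turns $M(s)$ into $M(s')$. Therefore $\E[F\mid\omega_S]=0$. The same holds for the subsets of $S$, so $F_S=0$.

Every nonzero $F_S$ thus involves a coordinate that is not hidden, or more than $m/20$ coordinates. By~\eqref{eq:ES}, \eqref{eq:inf} and~\eqref{eq:area},
\[
\E F^2\le\sum_{i\text{ not hidden}}\ \sum_{S\ni i}\E F_S^2+\frac{20}{m}\sum_i\sum_{S\ni i}\E F_S^2
=O\Bigl(\frac{w^2\varepsilon^2}{r^2}+\frac{w^2\varepsilon^2}{r}\Bigr).\qedhere
\]
\end{proof}

The links improve by ordinary averaging.

\begin{lem}\label{lem:link}
Each link position of level $j+1$ has a strength $\hat t$, independent of the types, such that:
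\begin{itemize}
\item[(i)] $\E\hat Y_l^2=O(\varepsilon^2/r)$ and $|\hat t-1|\le\eta+12K^2\varepsilon$;
\item[(ii)] the link fails to be readable with probability at most $\eta+12K^2\varepsilon$.
\end{itemize}
\end{lem}

\begin{proof}
The link consists of $q$ independent pairs of facing port blocks, each joined by $r$ links of level $j$. Let $B_i$ and $B_i'$ be the functions of pair $i$. Then $\hat T=w^{-1}\sum_iT_i$, where
\[
T_i(b,b')=\min_{\xi_i}\bigl(B_i(b,\xi_i)+B_i'(b',\xi_i)\bigr)-\min B_i(b,\cdot)-\min B_i'(b',\cdot).
\]
Let $Z_i$ be the sum of the at most $6K^2$ variables $Y$ of the pair, so that $\E Z_i^2\le(6K^2\varepsilon)^2$. Let $\tau_i$ be the least total strength of the links cut by a configuration in which the two blocks have different values. Constant blocks cut exactly $r$ links. Fewer cuts are impossible: Lemma~\ref{lem:block} would apply, and each of the $r$ joining links, together with its two spokes, would contain a cut. Hence $|\tau_i-r|\le\eta r$.

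Put $X_i(b,b')=T_i(b,b')-T_i(0,0)$. Lemma~\ref{lem:ideal}, applied to the pair and to each block, gives
\[
\bigl|X_i(b,b')-\tau_i[\,b\ne b'\,]\bigr|\le2Z_i .
\]
Flipping both blocks shows, by (P2), that $T_i(b,b')$ and $T_i(b+1,b'+1)$ have the same law. Consequently
\[
\frac1w\sum_i\E X_i(b,b')=\hat t\,[\,b\ne b'\,]
\]
for a number $\hat t$ with $|\hat t-1|\le\eta+12K^2\varepsilon$. It does not depend on the types, because the port blocks do not. By independence, $w^{-1}\sum_iX_i(b,b')$ has variance $O(qK^4\varepsilon^2/w^2)=O(\varepsilon^2/r)$. This proves (i).

For (ii), let $l$ be the link of level $j$ that contains the marked qubit, say in the first pair. Suppose that $l$ is readable and $Z_1<1/2$. This fails with probability at most $\eta+12K^2\varepsilon$. All tiles of the pair are then regular. A minimizer in $\hat T(b,b)$ extends to a minimizer of $\sum_e\Phi_e$ on the pair with both block values equal to $b$. By Lemma~\ref{lem:ideal} it cuts no link, so all its cells have value $b$. Its interface at $l$ is therefore a minimizer in $T_l(b,b)$, and the marked qubit has value $b$.
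\end{proof}

\begin{prop}\label{prop:quality}
There are absolute constants $r$ and $\sigma_0\in(0,1)$ such that, under any error model of strength $\sigma_0$, every level $j$ has quality $(2^{-j},1/10)$.
\end{prop}

\begin{proof}
Outside the exceptional event of Lemma~\ref{lem:screen}, implication~\eqref{eq:rep} gives $\hat Y_e\le w^{-1}\osc_sM(s)$, which Lemma~\ref{lem:var} controls. On that event we use~\eqref{eq:crude} and~\eqref{eq:Lambda}. Together with Lemma~\ref{lem:link}, this shows that level $j+1$ has quality $(\hat\varepsilon,\hat\eta)$ with
\[
\hat\varepsilon^2=\frac{c_3}{r}\,\varepsilon^2+c_4(\varepsilon^4+\sigma^2w^{-j}),\qquad \hat\eta=\eta+12K^2\varepsilon .
\]
Here $c_3$ is absolute and $c_4$ depends only on $r$.

Fix $r\ge8c_3$ large enough for all preceding statements. Next fix $c_5$ with $c_5^2\ge16c_4$, at least as large as the constants in Lemma~\ref{lem:zero}. Finally choose $\sigma=\sigma_0$ small enough for~\eqref{eq:Lambda} and for
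\[
c_4c_5^2\sigma^2\le\tfrac1{16},\qquad (1+24K^2)c_5\sigma\le\frac1{2L^2}.
\]
If $\varepsilon=c_5\sigma2^{-j}$, then $w\ge4$ gives $\hat\varepsilon^2\le(\frac18+\frac1{16}+\frac1{16})\varepsilon^2=\varepsilon^2/4$. By induction, level $j$ has quality $(c_5\sigma2^{-j},\eta_j)$, where
\[
\eta_j=c_5\sigma\Bigl(1+12K^2\sum_{i<j}2^{-i}\Bigr)\le\frac1{2L^2}.\qedhere
\]
\end{proof}

\section{Exactness on the annealer}\label{sec:proof}

\subsection{Proof of the threshold theorem}

Proposition~\ref{prop:quality} removes the fluctuations, but it leaves unknown strengths $t_l\in[0.9,1.1]$. We average these out by assigning the terms of the objective to links at random.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Introduce bits $\beta_0,\dots,\beta_n$ and put $x_i=[\,\beta_i\ne\beta_0\,]$. Since $2x_ix_{i'}=x_i+x_{i'}-[\,\beta_i\ne\beta_{i'}\,]$, the objective equals, up to a constant, the number $f(\beta)$ of violated equations in a list of $N\le2\|Q\|$ equations $\beta_i+\beta_{i'}=b$ with $i\ne i'$. We may assume $N\ge1$. Let
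\[
R=\bigl\lceil100N^4\ln\bigl(10(n+N)/\zeta\bigr)\bigr\rceil .
\]

\emph{The program.} Take one block of side $20R+1$ for each $\beta_i$. At fixed positions, place $R$ \emph{test links}, each between two equality cells. Independently assign to each test link a uniformly random equation $\beta_i+\beta_{i'}=b$ from the list. Join its first cell to block $i$ by two paths. Join its second cell to block $i'$ by two paths, each containing a negation if $b=1$. Paths meet only in crossing cells.

This layout has no free sides and fits into a square of $V=(nR)^{O(1)}$ cells. Fill it with tiles of level $j=\lceil\log_2(12V/\zeta)\rceil$. Each tile has side $(L_0+1)L^j$, so the size and the running time are polynomial.

\emph{The decoder.} In each block fix $R$ pairwise distant internal links. The decoder takes $\beta_i$ to be the majority of the values $z+\gamma$ on their marked qubits, and returns $x$.

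\emph{Three likely events.} First, the sum of all variables $Y$ of the layout is less than $1/2$, except with probability at most $6V2^{-j}\le\zeta/2$.

Second, more than half of the chosen links in every block are readable. By Hoeffding's inequality, this fails with probability at most $(n+1)e^{-0.32R}\le\zeta/10$.

Third, the total strength of the test links assigned to a given entry of the list is a sum of $R$ independent variables in $[0,1.1]$. Its mean $\tau\ge0.9R/N$ is the same for all entries, because strengths depend only on positions. All $N$ sums are within $R/(10N^2)$ of $\tau$, except with probability at most $2Ne^{-R/(61N^4)}\le\zeta/5$. Let $\tilde f(\beta)$ be the total strength of the test links whose equations $\beta$ violates. Then
\begin{equation}\label{eq:f}
|\tilde f(\beta)-\tau f(\beta)|\le R/(10N)\qquad\text{for all }\beta .
\end{equation}

\emph{The ground states.} Assume that all three events occur, so that every tile is regular. The interface values of any ground state, together with a suitable configuration $\mathbf s$, minimize $\sum_e\Phi_e$. Let $W$ be the total strength of the links cut by $\mathbf s$. For every $\beta$, some configuration cuts exactly the test links violated by $\beta$. So Lemma~\ref{lem:ideal} gives
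\begin{equation}\label{eq:W}
W\le\min\tilde f+1/2 .
\end{equation}
In particular, fewer than $2R$ links are cut, and Lemma~\ref{lem:block} applies. Let $\beta$ be the block values.

If $\beta$ violates the equation of a test link, then either that link is cut, or both paths on one side of it, extended by their spokes, contain a cut link. The second option costs at least $1.8\ge t_l+0.7$. Hence $W\ge\tilde f(\beta)$, and $W\ge\tilde f(\beta)+0.7$ if any link other than a test link is cut. By~\eqref{eq:W}, all blocks are constant and $\tilde f(\beta)\le\min\tilde f+1/2$.

If $\beta$ did not minimize $f$, then~\eqref{eq:f} would give $\tilde f(\beta)-\min\tilde f\ge0.7R/N>1/2$. So $\beta$ is optimal. By regularity, the interface of every internal link $l$ of block $i$ is a minimizer in $T_l(\beta_i,\beta_i)$. Each readable link therefore shows $\beta_i$, and the decoder returns an optimal $x$.
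\end{proof}

\subsection{Discussion}

The square lattice enters the proof only through the tiles of level $0$. In the Chimera, Pegasus and Zephyr graphs, widely spaced horizontal and vertical lines of qubits induce a square lattice in which every edge is a path and every vertex is a coupled pair. Include the additional qubits in $P_C$ as ferromagnetic chains. Take each interface qubit in the interior of a path, with its two neighbours as contacts. Lemma~\ref{lem:zero} is then unchanged, so Theorem~\ref{thm:main} holds for these graphs too.

Finding a ground state of a planar Ising model with fields is NP-hard~\cite{Bar}. Theorem~\ref{thm:main} shows that the problem stays hard after an independent perturbation of constant size is added to every coefficient. A polynomial-time algorithm that solved the perturbed problem with probability $2/3$ for every program would solve Max-Cut in randomized polynomial time. Two dimensions are also the fewest possible. On a strip of bounded width, dynamic programming finds ground states, so the theorem fails there unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

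There is no conflict with the general results of~\cite{AW,DHP}, which concern spatial averages of the spins. Our decoder reads a sparse set of qubits, while most active qubits hold shares that individually say nothing about the logical values.

\section{Conclusions}

Fixed precision and planar connectivity, even in combination, do not limit the size of the problems that an annealer can represent exactly. Below a constant error level, every exact QUBO relaxation with polynomially bounded integer coefficients can be made exact on the device with polynomial overhead.

The result concerns ground states only. It says nothing about annealing time or thermal excitations, and it does not cover errors that depend on other coefficients of the program. The threshold given by our proof is very small and the exponent of the overhead is large, so the construction is not a proposal for present hardware. It remains open to determine the optimal exponent and to find substitution layouts small enough to be tested in experiments.

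\end{document}
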